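# A phase transition for minimal-error learning in positively coupled perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two perceptrons are joined by a positive Ashkin–Teller interaction, the teacher sometimes adopts a wrong answer of the student. We study a student that stores all the resulting labels and minimises its training error, for Gaussian inputs in dimension $N\ge3$. Let $\gamma_1$ and $\gamma_2$ be the strengths of the student's and the teacher's fields. For $\gamma_1\le\gamma_2$ the angle between the networks after $t$ examples is $O(N/t)$, up to logarithms. For $\gamma_1>\gamma_2$ it decays with the exact exponent $\log_2(1+\gamma_2/\gamma_1)<1$, provided the networks are not initially collinear and the first retraining follows a large enough multiple of $N$ examples. Without this delay, no larger exponent occurs for a random teacher in the thermodynamic limit. These statements hold with probability exponentially close to one in $N$. The threshold comes from a two-sided inequality valid for every class of finite VC dimension.

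## 1. Introduction

The theory of learning from examples usually assumes that the labels do not depend on the learner. A perceptron that minimises its training error on $t=\alpha N$ examples then has an error of order $1/\alpha$, the same order as the Bayes student [2, 3].

Bollé and Kozłowski [1] dropped this assumption by coupling student and teacher through an Ashkin–Teller (AT) interaction. They compared three on-line rules at equal field strengths, $\gamma_1=\gamma_2$. With a positive coupling field, the outputs could approach agreement faster than without coupling, although the weight vectors never aligned faster. This leaves open what the coupling does to a student that uses all its examples.

Learners that influence their own data have since been studied in performative prediction [4] and in training on synthetic data. The closest work is that of Amin et al. [5], where each example comes from the previous model with an independent probability $\lambda$. They found a transition at $\lambda=1/2$ for the sample mean, as in the elephant random walk [6]. They also gave a three-point distribution on which error minimisation can stall for $\lambda>1/2$. Wang, Niu and Li [7] bounded the error of generative models with uncontaminated exponent $p$ by $t^{-\min(p,1-\lambda)}$, up to logarithms. Learners designed for self-generated labels appear in [5, 8, 9]. The AT teacher does not concede by independent coin tosses, since close to its decision boundary it concedes almost always.

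In this paper we determine the phases of the minimal-error student for Gaussian inputs and a positive coupling field. Put

$$\lambda=\frac{\gamma_1}{\gamma_1+\gamma_2},\qquad \nu=\log_2\frac1\lambda .$$

In the thermodynamic limit the $1/\alpha$ law survives for $\lambda<1/2$, and up to logarithms for $\lambda=1/2$. For $\lambda>1/2$ it fails. If the first retraining is sufficiently delayed and the initial vectors are not collinear, the exponent is exactly $\nu$, whatever the strength of the interaction. The parameters used in [1] are therefore a critical point.

The mechanism is that the student takes the geometric median of the rules that the teacher has used so far. This suggests $\phi(t)\approx\lambda\phi(t/2)$ for the angle $\phi$. Most of the work goes into showing that the direction of the student's error freezes, which justifies this one-dimensional picture.

Section 2 defines the model and section 3 computes its errors. Section 4 derives inequalities for the order parameters. The main theorem is in section 5, and section 6 concludes. Two appendices treat the sampling fluctuations and the freezing of the direction.

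## 2. The model and the learning scenarios

### 2.1 The coupled perceptrons

The student $J$ and the teacher $B$ are unit vectors in $\mathbb R^N$, $N\ge3$. A standard Gaussian input $x$ produces the fields $h_1=J\cdot x$ and $h_2=B\cdot x$. The coupling field $h_3$ is the modulus of an independent standard Gaussian, drawn afresh for each example. This is the distribution $P_+$ of [1], where it arises from binary inputs as $N\to\infty$.

Fix $\gamma_1,\gamma_2,\gamma_3\in(0,\infty)$. The outputs $\sigma'=\pm1$ of the student and $\sigma=\pm1$ of the teacher maximise

$$\gamma_1h_1\sigma'+\gamma_2h_2\sigma+\gamma_3h_3\sigma'\sigma ,$$

with ties decided by a fair coin. We say that the teacher *concedes* if $\sigma\ne\operatorname{sgn}h_2$. Apart from ties, this happens exactly when

$$h_1h_2<0,\qquad \gamma_2|h_2|<\min\{\gamma_1|h_1|,\gamma_3h_3\}. \tag{1}$$

### 2.2 Immediate and delayed start

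The label $\sigma_t$ of the input $x_t$ is produced with the student $J_{t-1}$. The training error is

$$E_t(J)=\#\{s\le t:\operatorname{sgn}(J\cdot x_s)\ne\sigma_s\}.$$

Given an integer $t_0\ge1$, we set $J_t=J_0$ for $t<t_0$. For $t\ge t_0$, $J_t$ is any minimiser of $E_t$, chosen measurably and without knowledge of future examples. The start is *immediate* if $t_0=1$, and *delayed* if $t_0\ge\alpha_0N$ for a large constant $\alpha_0$.

Sequences are extended to real times by $J_t=J_{\lfloor t\rfloor}$, and $\alpha=t/N$. Positive constants $c,C$ may depend on the $\gamma_r$ and on other fixed parameters, but never on $N$, $t$ or $t_0$.

## 3. Generalisation error

Write $J=\cos(\pi\phi)B+\sin(\pi\phi)\hat v$, with $\phi\in[0,1]$ and a unit vector $\hat v\perp B$. We call $v=\phi\hat v$ the error vector.

Put $Z=-\operatorname{sgn}(h_2)\,\hat v\cdot x$ and $(Z,|h_2|)=R(\cos\pi u,\sin\pi u)$. Then $u$ is uniform on $(0,1)$ and independent of $R$. We have $h_1h_2<0$ exactly when $u<\phi$, so $\phi$ is the error with respect to the uncoupled teacher.

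The generalisation error of [1] is

$$\varepsilon_g=\Pr(\sigma'\neq\sigma)=\int_0^\phi\Pr\big(\gamma_3h_3<R\min\{\gamma_1\sin\pi(\phi-u),\gamma_2\sin\pi u\}\big)\,du .$$

Using the middle third of the interval for the lower bound, we get

$$c\phi^2\le\varepsilon_g\le C\phi^2 . \tag{2}$$

By (1), the teacher concedes when $\gamma_2|h_2|<\gamma_3h_3$ and the perceptron $\gamma_1J+\gamma_2B$ errs. The error vector of this perceptron is $\psi(\phi)\hat v$, where

$$\psi(\phi)=\frac1\pi\arg(\gamma_2+\gamma_1e^{i\pi\phi}),\qquad \psi'(\phi)=\frac12+\frac{\gamma_1^2-\gamma_2^2}{2|\gamma_2+\gamma_1e^{i\pi\phi}|^2}.$$

Thus $\psi'(0)=\lambda$. For $\gamma_1<\gamma_2$ we have $\psi(\phi)\le\lambda\phi$. For $\gamma_1>\gamma_2$ the function $\psi$ is increasing and strictly convex, with $\psi(1)=1$. The probability of a concession is

$$m(\phi)=\int_0^{\psi(\phi)}p(u)\,du=\lambda\phi+O(\phi^2),\qquad p(u)=\Pr(\gamma_2R\sin\pi u<\gamma_3h_3)=1-O(u). \tag{3}$$

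Now let the label be produced with a student $J'$. Define $g(J,J')$ as the probability that $J$ contradicts the label, minus the probability that $B$ does. Equivalently,

$$g=\phi-2\Pr(J\text{ errs and the teacher concedes}).$$

It depends only on $\phi$, $\phi'$ and the angle $\omega$ between $\hat v$ and $\hat v'$. In the aligned case,

$$\partial_\phi g(\phi,\phi',0)=1-2p(\phi)\,\mathbf 1\{\phi<\psi(\phi')\}. \tag{4}$$

For $0<\phi,\phi'<1$ put $a=\cot\pi\phi$ and $a'=\cot\pi\psi(\phi')$. Given $h_2$ and $h_3$, the relevant events are $Z>a|h_2|$ and $Z'>a'|h_2|$, for Gaussians of correlation $\cos\omega$. The derivative of their joint probability in the correlation is the bivariate density [10]. Hence

$$\partial_\omega g=\frac1\pi\,\mathbb E\left[\mathbf 1\{\gamma_2|h_2|<\gamma_3h_3\}\exp\left(-h_2^2\,\frac{a^2+a'^2-2aa'\cos\omega}{2\sin^2\omega}\right)\right]>0 \tag{5}$$

for $0<\omega<\pi$. Also $\partial_\omega g\le\phi$, since turning $\hat v$ by $d\omega$ turns $J$ by $\sin(\pi\phi)\,d\omega$.

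Finally, the label equals $\operatorname{sgn}((\gamma_1J'+\gamma_2B)\cdot x)$ except with probability $O(\phi'^2)$. Normalised angles equal distances between error vectors up to quadratic terms. Therefore

$$g(J,J')=|v-\lambda v'|-\lambda|v'|+O(|v|^2+|v'|^2). \tag{6}$$

## 4. Order parameters and their evolution

### 4.1 Cumulative errors

This subsection applies to any class of binary classifiers of finite VC dimension $d\ge1$, with the usual measurability conventions. The inputs are independent with any common distribution. The true rule $f^*$ belongs to the class, and $\phi(f)=\Pr(f\ne f^*)$. The student $f_t$ is defined as in section 2.2.

The labels may depend arbitrarily on the past, the current input and extra randomness. We call the teacher *yielding* if $\sigma_t\in\{f^*(x_t),f_{t-1}(x_t)\}$ always. The AT teacher is yielding.

Let $\phi_t=\phi(f_t)$, and let $m_t$ be the conditional probability, given the past, that the next label is wrong. The order parameters are

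$$S_t=\int_0^t\phi_s\,ds,\qquad M_t=\int_0^tm_s\,ds .$$

The corresponding counts are

$$\hat S_t=\#\{s\le t:f_{s-1}(x_s)\ne f^*(x_s)\},\qquad \hat M_t=E_t(f^*).$$

We also use $A_{a,b}(f)=\#\{a<s\le b:f(x_s)\ne f^*(x_s)\}$.

**Lemma 1.** *Let $D(t)=C[d\ln(e+t/d)+\ln(2t/\delta)]$ for $t\ge1$, and $D(t)=D(1)$ for $t<1$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which*

$$|X-Y|\le\epsilon Y+D(b)/\epsilon^2$$

*for all $0\le a<b$, all $0<\epsilon\le1$, all $f$, and each of the pairs*

$$(X,Y)=(A_{a,b}(f),(b-a)\phi(f)),\quad(\hat S_b-\hat S_a,S_b-S_a),\quad(\hat M_b-\hat M_a,M_b-M_a).$$

*For the coupled perceptrons one may take $\delta=e^{-N}$ and $D(t)=C(N+\ln t)$, and also require, for all $J$,*

$$\Big|(E_b-E_a)(J)-(E_b-E_a)(B)-\int_a^bg(J,J_s)\,ds\Big|\le\epsilon(b-a)\phi(J)+\frac{D(b)}{\epsilon^2}. \tag{7}$$

The proof, in Appendix A, holds for any student that does not anticipate future examples. In both cases $D\ge1$ and $D(2^kt)\le(k+1)D(t)$. From now on we work on $\mathcal E$.

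Define

$$W_t=\hat M_t+\min E_t,\qquad G_t=\hat M_t-\min E_t=2\hat M_t-W_t\ge0 .$$

Note that $W_t$ is nondecreasing. The next theorem says, roughly, that $2M_{t/2}\le S_t\le2M_t$.

**Theorem 1.** *Let $t\ge t_0$, $0<\epsilon\le1$ and $\Lambda_t=\ln(e+t/D(t))$. On $\mathcal E$, for any teacher,*

$$S_t+G_t\le(2+\epsilon)M_t+C\big(t_0+\epsilon^{-3}D(t)\Lambda_t\big), \tag{8}$$

*and for a yielding teacher,*

$$S_t\ge(2-\epsilon)M_{t/2}-C\epsilon^{-2}D(t). \tag{9}$$

*Moreover, the following hold for any $\lambda\in(0,1)$, with $\nu=\log_2(1/\lambda)$.*

*(i) If $\lambda<1/2$ and $m_s\le\lambda\phi_s$ for all $s$, then $\phi_t\le C_\lambda(t_0+D(t))/t$.*

*(ii) Suppose that $\lambda>1/2$, the teacher is yielding, and $M_s\ge\lambda S_s-D(s)$ for $s\le T$. If $S_{t_1}\ge C_\lambda D(t_1)$ for some $t_1\ge t_0$, then $S_t\ge\frac14S_{t_1}(t/t_1)^{1-\nu}$ for $t_1\le t\le T$.*

The proof compares successive minimisers, as in the analysis of follow-the-leader algorithms [11]. The factor 2 in (8) is familiar from the weighted majority algorithm [12].

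*Proof.* Let $0\le a\le b$ and $b\ge t_0$. Whenever $f_b$ and $f^*$ disagree, one of them contradicts the label. Since $E_a(f_b)\ge\min E_a$,

$$W_b-W_a\ge A_{a,b}(f_b). \tag{10}$$

The classifier $f_b$ makes at least $\hat M_a-A_{0,a}(f_b)$ training errors up to $a$. It makes at least $A_{a,b}(f_b)-(\hat M_b-\hat M_a)$ afterwards. Hence

$$W_b\ge2\hat M_a+A_{a,b}(f_b)-A_{0,a}(f_b). \tag{11}$$

By induction on $t$, $\min E_t$ is at most the number of $s\le t$ with $f_{s-1}(x_s)\ne\sigma_s$. For a yielding teacher this number is $\hat S_t-\hat M_t$, so

$$W_t\le\hat S_t. \tag{12}$$

Taking $a=b/4$ in (11) and $\epsilon=1/4$ in Lemma 1 gives

$$2\hat M_b\ge W_b\ge2\hat M_{b/4}+\tfrac14b\phi_b-32D(b). \tag{13}$$

In particular,

$$t\phi_t\le C(M_t+D(t))\qquad(t\ge t_0). \tag{14}$$

To prove (9), take $a=t/2$ in (11) and use (12). This gives

$$\hat S_t\ge2\hat M_{t/2}-\epsilon t\phi_t-2D(t)/\epsilon^2 .$$

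Now apply (14), the bound $M_t\le S_t$ and Lemma 1, and rescale $\epsilon$.

Next apply (10) with $a=e^{-\epsilon}b$, divide by $\epsilon b$, and integrate over $b\in[t,T]$. Since $W$ is nondecreasing,

$$\int_t^T(W_b-W_{e^{-\epsilon}b})\,\frac{db}{b}\le\epsilon(W_T-W_{e^{-\epsilon}t}).$$

For $t_0\le t\le T$ we obtain

$$(1-\epsilon)^2(S_T-S_t)\le W_T-W_{e^{-\epsilon}t}+\epsilon^{-3}D(T)\ln(T/t). \tag{15}$$

Choose $t=\max\{t_0,D(T)\}$ and substitute $W_T=2\hat M_T-G_T$. After rescaling $\epsilon$, this is (8) at time $T$. If $T<D(T)$, then (8) is trivial.

For (i), choose $\epsilon\le1/2$ with $\vartheta=2\lambda(1+\epsilon)/(1-\epsilon)^2<1$. Bound $W_{e^{-\epsilon}t}$ in (15) from below by (13). For $2t_0\le t\le T$ this yields

$$S_T-S_t\le\vartheta(S_T-S_{t/8})+CD(T)(1+\ln(T/t)).$$

We may assume $T\ge16t_0$. The numbers $R_j=S_T-S_{8^{-j}T}$ satisfy $R_j\le\vartheta R_{j+1}+CjD(T)$ as long as $8^{-j}T\ge2t_0$. At the last such $j$ we have $R_{j+1}\le R_j+16t_0$, so $R_j\le C(t_0+jD(T))$. Iterating back gives $R_1\le C(t_0+D(T))$. Then (13) gives (i).

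For (ii), put $z_k=(2\lambda)^{-k}S_{2^kt_1}$ and apply (9) with $\epsilon_k=1/(4(k+1)^2)$. While $2^{k+1}t_1\le T$,

$$z_{k+1}\ge(1-\epsilon_k/2)z_k-C(k+1)^5(2\lambda)^{-k}D(t_1).$$

The product of the factors $1-\epsilon_k/2$ exceeds $3/4$, and the subtracted terms are summable. Thus $z_k\ge z_0/2$ if $C_\lambda$ is large. Monotonicity of $S$ completes the proof. ∎

### 4.2 The median equation

For the perceptron, define

$$L_t(J)=\int_0^tg(J,J_s)\,ds,\qquad F_t(v)=\int_0^t\big(|v-\lambda v_s|-\lambda|v_s|\big)\,ds .$$

By (7) and (6), for $t\ge t_0$ and every $J$,

$$L_t(J_t)\le L_t(J)+\epsilon t(\phi_t+\phi(J))+2D(t)/\epsilon^2, \tag{16}$$

$$|L_t(J)-F_t(v)|\le C\Big(t|v|^2+\int_0^t\phi_s^2\,ds\Big). \tag{17}$$

So at small angles $v_t$ is approximately a geometric median of the points $\lambda v_s$, $s<t$. We call these points the *targets*.

## 5. Results

**Theorem 2.** *Consider the model of section 2. Statements (a)–(c) hold for every $B$ and every choice of minimisers, with probability at least $1-e^{-N}$.*

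*(a) If $\gamma_1<\gamma_2$, then for every $J_0$, every $t_0$ and all $t\ge1$,*
$$\phi_t\le C\,\frac{t_0+N+\ln t}{t}.$$

*(b) If $\gamma_1=\gamma_2$, the same bound holds with an extra factor $\ln^5(e+\alpha)$.*

*(c) Let $\gamma_1>\gamma_2$, $0<\phi_0<1$ and $\delta>0$. There are $\alpha_0$ and $C$, independent of $N$, such that $t_0\ge\alpha_0N$ implies*
$$C^{-1}(t/t_0)^{-\nu-\delta}\le\phi_t\le C(t/t_0)^{-\nu+\delta}\qquad(t\ge t_0). \tag{18}$$
*Moreover, at each fixed $N$, the direction $\hat v_t$ converges to a limit within an angle $\delta$ of $\hat v_0$, and*
$$\lim_{t\to\infty}\frac{\ln\phi_t}{\ln t}=-\log_2\Big(1+\frac{\gamma_2}{\gamma_1}\Big). \tag{19}$$

*(d) Let the strengths be arbitrary, $t_0=1$, and $B$ uniformly random. Suppose the student's choices depend only on its examples and on independent randomness. For every $y>\min\{1,\nu\}$ and $\Gamma>0$ there are $\alpha_1$ and $N_0$ such that, for $N\ge N_0$, with probability at least $1-2e^{-N}$,*
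$$\phi_t>\Gamma\alpha^{-y}\quad\text{for some }\alpha\le\alpha_1 .$$

By (2), the exponents of $\varepsilon_g$ are twice those of $\phi$.

### 5.1 The case $\gamma_1<\gamma_2$

By (3), $m_t\le\psi(\phi_t)\le\lambda\phi_t$. Part (a) follows from Theorem 1(i). ∎

### 5.2 The case $\gamma_1=\gamma_2$

The two perceptrons concede equally often, so $2m+\varepsilon_g=\phi$. Fix $T\ge t_0$ and put

$$Q=\epsilon S_T+t_0+\epsilon^{-3}D(T)\Lambda_T .$$

By (2) and (8), $G_t+\int_0^t\phi_s^2\,ds\le CQ$ for $t_0\le t\le T$. By (14) and the Cauchy–Schwarz inequality, also $t\phi_t^2+\epsilon t\phi_t\le CQ$.

Apply (7) and (17) at $v_t$ and at $v_t/2$. They give $F_t(v_t)\le-G_t+CQ$ and $F_t(v_t/2)\ge-G_t-CQ$. Hence

$$\int_0^t\Delta(v_s,v_t)\,ds=F_t(v_t)-2F_t(v_t/2)\le CQ, \tag{20}$$

where $\Delta(u,v)=|u|/2+|v-u/2|-|v-u|\ge0$.

If $|u|,|v|\in[r,3r/2]$, then $\Delta(u,v)$ vanishes only for antiparallel vectors. By homogeneity and compactness in the plane, $\Delta\ge cr$ when their angle is at most $2\pi/3$. Among any three vectors, some pair has such an angle.

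Suppose $n\ge3$ integer times in $[t_0,T]$ have $\phi_t\in[r,3r/2]$. Counting triples, at least $n(n-1)/6$ pairs have $\Delta\ge cr$. So some time has at least $(n-1)/6$ earlier partners, and (20) gives $nr\le CQ$. This bound is trivial for $n\le2$.

At most $C\Lambda_T$ such ranges cover the angles above $D(T)/T$. Therefore $S_T\le C\Lambda_TQ$. Choosing $\epsilon=c/\Lambda_T$ gives $S_T\le C(t_0+D(T))\Lambda_T^5$, and (14) proves (b). ∎

### 5.3 The case $\gamma_1>\gamma_2$

Given a unit vector $e\perp B$, let $\omega_s$ be the angle between $\hat v_s$ and $e$. For $0<\zeta\le1/8$, choose $\phi_\zeta>0$ such that $p\ge(1+\zeta)/(1+2\zeta)$ on $[0,\phi_\zeta]$.

**Lemma 2.** *Let $t\ge t_0$ and $\int_0^t\omega_s\,ds\le\zeta^2t/4$. For every set $I\subset[0,t)$ of measure at least $(\frac12+\zeta)t$,*

$$(1-\zeta)\min\{\phi_\zeta,\lambda\inf_I\phi_s\}-C_\zeta\frac{D(t)}t\le\phi_t\le(1+\zeta)\,\psi\big(\sup_I\phi_s\big)+C_\zeta\frac{D(t)}t .$$

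*Proof.* Put $H(r)=\int_0^tg(r,\phi_s,0)\,ds$. Use $0\le\partial_\omega g\le\phi$, and apply (16) with $\epsilon=\zeta^2/8$ to the student with error vector $re$. This gives

$$H(\phi_t)\le H(r)+\tfrac12\zeta^2t\max\{r,\phi_t\}+C_\zeta D(t).$$

By (4), $H'\ge2\zeta t$ above $\psi(\sup_I\phi_s)$. Likewise $H'\le-\zeta t$ below $\min\{\phi_\zeta,\lambda\inf_I\phi_s\}$. Take each of these two values for $r$. ∎

*Proof of (c).* We may assume $3\delta<\nu$ and $\nu+\delta<1$. Since $\lambda2^\nu=1$, we can choose $\zeta$ so small that

$$(1+\zeta)^2\lambda(\tfrac12-2\zeta)^{\delta-\nu}<1<(1-\zeta)\lambda(\tfrac12+2\zeta)^{-\nu-\delta}, \tag{21}$$

and that

$$\varkappa:=(1+\zeta)\frac{\psi(\phi_0)}{\phi_0}<1,\qquad \xi:=\frac{\zeta^2}4<\min\Big\{\delta,\frac{1/\lambda-1}2\Big\}.$$

Take $e=\hat v_0$, and let $t^*$ be the first time with $\omega_t>\xi$. We first prove (18) for $t_0\le t\le t^*$, where Lemma 2 applies.

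Put $\tau=t/t_0$. Then

$$\frac{D(t)}t\le\frac{D(t_0)}{t_0}\,\frac{2+\log_2\tau}{\tau},$$

and $D(t_0)/t_0\to0$ as $\alpha_0\to\infty$, uniformly in $N$. So for large $\alpha_0$ the additive terms in Lemma 2 are negligible against any fixed multiple of $\tau^{-y}$ with $y<1$.

For the upper bound take $I=[(\frac12-2\zeta)t,(1-\zeta)t]$. Convexity gives $(1+\zeta)\psi(\phi)\le\varkappa\phi$ on $[0,\phi_0]$. Choose $y_0\in(0,1)$ with $\varkappa4^{y_0}<1$. Induction in time then gives $\phi_t\le\phi_0\tau^{-y_0}$.

Consequently, beyond a fixed value of $\tau$, we have $\psi(\phi_s)\le(1+\zeta)\lambda\phi_s$ on $I$. From then on, the left inequality in (21) propagates the bound $\phi_t\le C\tau^{-\nu+\delta}$.

For the lower bound take $I=[\zeta t,(\frac12+2\zeta)t]$. The bound

$$\phi_t\ge\zeta\min\{\phi_0,\phi_\zeta\}\,\tau^{-\nu-\delta}$$

holds for $\zeta\le\tau<1$. The right inequality in (21) propagates it.

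Thus (18) and $\phi_t\le\phi_0$ hold up to and including $t^*$. From these facts Appendix B derives the following.

**Lemma 3.** *If $\alpha_0$ is large enough, independently of $N$, then $t^*=\infty$ and $\hat v_t$ converges.*

This proves (18) for all times. Now replace $e$ by $\lim\hat v_t$. Then $t^{-1}\int_0^t\omega_s\,ds\to0$, so Lemma 2 applies with any $\zeta$ at all sufficiently late times. By (18), $\phi_t\to0$ and $D(t)/t=o(\phi_t)$. Restarting the two inductions at a late time gives $t^{-\nu-\delta'}\lesssim\phi_t\lesssim t^{-\nu+\delta'}$ for every $\delta'>0$. This is (19). ∎

### 5.4 Immediate start

*Proof of (d).* Suppose $\mathcal E$ holds and $\phi_t\le\Gamma\alpha^{-y}$ for all $\alpha\le\alpha_1$. For $N\ge\ln\alpha_1$ we have $D(t)\le CN$ in this range.

We claim that there is a constant $K$ such that, for any given $\alpha_2$, a sufficiently large $\alpha_1$ forces

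$$S_{\alpha_2N}\le KN. \tag{22}$$

For $y>1$ this follows by integration. Otherwise we may assume $\nu<y<1$. Choose $\lambda'\in(\frac12,\lambda)$ with $\nu'=\log_2(1/\lambda')<y$. By (3), $M_t\ge\lambda'S_t-CN$.

Apply Theorem 1(ii), with $D$ enlarged by a constant factor. If (22) fails for a suitably large $K$, then

$$S_{\alpha_1N}\ge\tfrac14KN(\alpha_1/\alpha_2)^{1-\nu'}.$$

For large $\alpha_1$ this contradicts $S_{\alpha_1N}\le CN\alpha_1^{1-y}$. The claim follows.

A compression argument now shows that (22) is improbable. Call $s$ a *correction* if $\sigma_s\ne\operatorname{sgn}(J_{s-1}\cdot x_s)$. By (22), (14) and Lemma 1, there is an integer $K'\ge3$, independent of $\alpha_2$, with two properties. Up to time $\alpha_2N$ there are at most $K'N$ corrections, and $\pi\phi_t\le K'/\alpha$.

Put $k=8K'$. Take a large integer $a_0$, and set $a_{j+1}=a_j^k$ and $\alpha_2=a_k$. Some interval $(a_jN,a_{j+1}N]$ with $j<k$ contains at most $N/8$ corrections. For this $j$, the number of possible sets of corrections up to $a_{j+1}N$ is at most

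$$(ea_j/K')^{K'N}(8ea_{j+1})^{N/8}\le\big(2a_{j+1}^{1/4}\big)^N .$$

Given the inputs and the student's randomness, each set determines $J_{a_{j+1}N}$. These candidate vectors are independent of $B$. A cap of angle $\theta\le1$ has measure at most $\theta^{N-1}\le\theta^{N/2}$. The total probability is therefore at most

$$\sum_{j<k}\big(2a_{j+1}^{1/4}\big)^N(K'/a_{j+1})^{N/2},$$

which is below $e^{-N}$ for large $a_0$. ∎

### 5.5 A student that forgets

The slow decay is not caused by a lack of information in the labels.

**Proposition.** *Let $\gamma_1>\gamma_2$ and $0<\phi_0<1$. There are $\mu>1$ and $\alpha_0$ with the following property. Let $t_0\ge\alpha_0N$, and let the student stay fixed during batches of lengths $n_k=\lceil\mu^kt_0\rceil$, $k\ge0$. After each batch let it minimise the error on that batch alone. Then, with probability at least $1-e^{-N}$, $\phi_t\le C(t_0+\ln t)/t$ for all $t\ge1$.*

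*Proof.* Take $\zeta$ and $\varkappa$ as above, and $1<\mu<1/\varkappa$. Let $\phi^{(k)}$ be the angle during batch $k$, which ends at a time $T_k\le Cn_k$. By (7), the proof of Lemma 2 applies to this batch, with $e$ the current direction. While $\phi^{(k)}\le\phi_0$, it gives

$$\phi^{(k+1)}\le\varkappa\phi^{(k)}+CD(T_k)/n_k .$$

For large $\alpha_0$ the condition $\phi^{(k)}\le\phi_0$ persists. Summing the geometric series proves the claim. ∎

## 6. Conclusions

For Gaussian inputs and a positive coupling field, the minimal-error student has a transition at equal field strengths. Theorem 1 explains its position. Wrong labels accepted by time $t$ force about twice as many mistakes by time $2t$. If the teacher concedes more than half of those mistakes, the stock of wrong labels grows by a constant factor with every doubling of time.

Above the transition, and after a delayed start, the exponent is $\log_2(1+\gamma_2/\gamma_1)$. It does not depend on $\gamma_3$, so an arbitrarily weak interaction produces it. The student also keeps the direction of its initial error for ever, to within a small angle. Discarding old examples restores the $1/\alpha$ law.

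The same threshold seems to affect Hebbian learning. A formal leading-order expansion of the equations of [1], not used above, gives

$$\frac{d\phi^2}{d\alpha}\simeq-\frac{2(1-\lambda)}{\alpha}\phi^2+\frac1{2\pi\alpha^2}.$$

At $\lambda=1/2$ this suggests $\phi^2\simeq\ln\alpha/(2\pi\alpha)$, a logarithmic correction to the power law reported there.

Two questions remain open. For an immediate start with $\gamma_1>\gamma_2$ we have excluded exponents larger than $\nu$, but we have not proved that $\nu$ is attained. At the critical point we do not know the true power of the logarithm.

## Appendix A. The sampling fluctuations

We prove Lemma 1. It suffices to treat integer $a,b$, since rounding can be absorbed in $D$. Put $n=b-a$. We need only dyadic $\epsilon\ge1/(2n)$, because the bounds are trivial for smaller $\epsilon$.

Let $|X_s|\le1$ be adapted variables with conditional means $\bar X_s$ and conditional second moments $q_s$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ yields an exponential supermartingale, and hence

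$$\Pr\Big(\Big|\sum(X_s-\bar X_s)\Big|>\epsilon\sum q_s+z/\epsilon\Big)\le2e^{-z}. \tag{A.1}$$

A union bound over $a,b,\epsilon$ handles $\hat S$ and $\hat M$.

For a VC class we use the relative deviation inequalities [13, Theorem 5.1]. With probability $1-\delta'$ they give, for all $f$,

$$|A_{a,b}(f)-n\phi(f)|\le C\Big(\sqrt{n\phi(f)D'}+D'\Big),\qquad D'=d\ln(e+n/d)+\ln(2/\delta').$$

Taking $\delta'=c\delta/b^3$ proves the first part of the lemma.

For perceptrons, fix $J'$ and $\eta\le1/2$. Let $U$ be the largest number of the $n$ inputs on which $J'$ disagrees with some $J$ within an angle $\eta$ of it. Such a $J$ is proportional to $J'+w$, with $w\perp J'$ and $|w|\le2\eta$.

Put $h=J'\cdot x$ and $y=(x-hJ')\mathbf 1\{|h|>\eta\}/|h|$. A disagreement requires $|w\cdot x|\ge|h|$. Its indicator is therefore at most

$$\mathbf 1\{|h|\le\eta\}+\min\{1,(w\cdot y)^2\}.$$

Since $\mathbb E[h^{-2};|h|>\eta]\le1/\eta$, this has mean at most $C\eta$, and $\mathbb E|y|^2\le N/\eta$. The function $\min\{1,u^2\}$ is 2-Lipschitz. Symmetrisation and contraction [14, chapter 11] give

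$$\mathbb EU\le Cn\eta+C\eta\sqrt{nN/\eta}\le C(n\eta+N).$$

As a supremum of sums of independent $[0,1]$-valued variables, $U$ is self-bounding. So $\Pr(U>2\mathbb EU+Cz)\le e^{-z}$ [14, Theorem 6.12].

For each dyadic $r\in[1/(2n),1]$, cover $\{\phi(J)\le r\}$ by $(C/\epsilon)^N$ caps of angle $\eta=\epsilon r/2$ centred in this set. At each centre apply (A.1) to the summands of $A_{a,b}$ and of (7); both have $q_s\le r$. Within a cap, each sum changes by at most $U$, and the sum of its conditional means by at most $n\eta$.

Take $z=C(N\ln(C/\epsilon)+\ln b)$. A union bound over $a,b,r,\epsilon$ and the centres leaves a failure probability below $e^{-N}/2$. Outside this event, all deviations are at most

$$C\big(\epsilon nr+(N+\ln b)/\epsilon^2\big).$$

Choose the smallest admissible $r\ge\phi(J)$ and rescale $\epsilon$. ∎

## Appendix B. The freezing of the direction

We prove Lemma 3, with the notation of section 5.3 and $e=\hat v_0$.

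### B.1 Bounded times

*For every $\tau_*>1$ and every sufficiently small $\xi'\in(0,\xi)$, a large enough $\alpha_0$ ensures that $\omega_t\le\xi'$ for $t\le\tau_*t_0$.*

Suppose instead that the first violation occurs at $t'\le\tau_*t_0$, and put $\Omega=\omega_{t'}$. Since $t'\le t^*$, all $\phi_s$ with $s\le t'$ lie in a fixed interval $[r,\phi_0]\subset(0,1)$. By (16), $J_t$ minimises $L_t$ up to $o(t_0)$ for $t_0\le t\le t'$, as $\alpha_0\to\infty$ and uniformly in $N$.

Turn $\hat v_{t'}$ all the way to $e$. Each of the first $t_0$ terms of $L_{t'}$ falls by $g(\phi_{t'},\phi_0,\Omega)-g(\phi_{t'},\phi_0,0)$. Every other term rises by at most $\xi'$. By (5), $\Omega\le\pi/4$ if $\xi'$ is small and $\alpha_0$ is large.

Fix a small $\chi>0$ and put $b=\chi^2/100$. We claim that for large $\alpha_0$:

> If $t\le t'$ and $\omega_t\ge\Omega-b$, then some $s<t$ has $\omega_s\ge\Omega-\chi$ and $\phi_s\ge\phi_t/\sqrt\varkappa$.

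Assume there is no such $s$. Write $e=\cos\omega_t\,\hat v_t+\sin\omega_t\,z$, and turn $\hat v_t$ through the angle $b$ towards $e$. Let $\omega_{st}$ be the angle between $\hat v_s$ and $\hat v_t$. There are three kinds of terms in $L_t$.

1. For $s<t_0$, the term falls by at least $cb$ by (5), with $c$ independent of $\chi$.

2. If $\omega_{st}\ge\chi/2$, the bound $\cos\omega_s\ge\cos\omega_t-b$ gives
$$\sin\omega_t\;z\cdot\hat v_s\ge\cos\omega_t\,(1-\cos\omega_{st})-b\ge b .$$
The cosine of the angle to $\hat v_s$ then changes by at least $b\sin b-b^2/2>0$. The term does not rise.

3. If $\omega_{st}<\chi/2$, then $\omega_s\ge\Omega-\chi$. By assumption $\psi(\phi_s)\le\varkappa\phi_s\le\sqrt\varkappa\,\phi_t$. So $a$ and $a'$ in (5) are bounded and stay apart, and $\partial_\omega g\to0$ uniformly as $\omega\to0$. The term rises by at most $b\cdot o(1)$ as $\chi\to0$.

For small $\chi$, $L_t$ thus falls by at least $cbt_0/2$. This is impossible for large $\alpha_0$, and the claim is proved.

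Choose $k$ with $r\varkappa^{-k/2}>1$, a small $\chi_k$, and $\chi_{j-1}=\chi_j^2/100$. Starting from $t'$, apply the claim with $\chi_1,\dots,\chi_k$ in turn. It produces a time with $\phi_s>1$, a contradiction.

### B.2 Long times

For $t_0\le t\le t^*$, (18) implies

$$\frac{S_t}t+\frac{D(t)}{S_t}+\frac1{S_t}\int_0^t\phi_s^2\,ds\le C\tau^{-c}.$$

In particular, (3) gives $M_t=(\lambda+O(\tau^{-c}))S_t$. By (12) and (11) with $a=b=t$, we have $A_{0,t}(J_t)\ge2\hat M_t-\hat S_t$. Since $\lambda>1/2$, this and (14) show that beyond a fixed value $\tau_1$ of $\tau$,

$$cS_t\le t\phi_t\le CS_t,\qquad\text{hence}\qquad(t/s)^c\le S_t/S_s\le(t/s)^C\quad(\tau_1t_0\le s\le t). \tag{B.1}$$

Minimisers of $F_t$ have norm at most $2S_t/t$, which is below 1 if $\tau_1$ is large. So (17) and (16), with $\epsilon=(D(t)/S_t)^{1/3}$, give

$$F_t(v_t)\le\min F_t+\eta_tS_t,\qquad\eta_t=C\tau^{-c}. \tag{B.2}$$

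Consider the convex cones

$$\mathcal K(a)=\{v:e\cdot v\ge0,\ q(v)\le a\,e\cdot v\}.$$

We allow two choices of $q$. The first is $q(v)=|v-(e\cdot v)e|$, with $a\ge0$. The second is $q(v)=\ell\cdot v$ for a unit vector $\ell\perp e$; it is used only once $t^*=\infty$ is known.

**Lemma 4.** *Let $|a|\le1/4$, $\tau_1t_0\le T\le t^*$, and $\beta=S_T^{-1}\int_0^T\operatorname{dist}(v_s,\mathcal K(a))\,ds$. If $\beta+\eta_T$ is small enough, then*

$$v_t\in\mathcal K\big(a+C\sqrt{\beta+\eta_T}\big)\qquad(T\le t\le t^*).$$

*Proof.* Let $\Delta$ be the largest distance from $v_s$ to $\mathcal K(a)$ for $T\le s\le\min\{2T,t^*\}$. Suppose it is attained at time $t$. Let $\mathcal K'$ be the closed $\lambda\Delta$-neighbourhood of $\mathcal K(a)$, which is convex.

For $s<T$, let $y_s$ be the projection of $\lambda v_s$ onto $\mathcal K(a)$. For $T\le s<t$, put $y_s=\lambda v_s$. Then $y_s\in\mathcal K'$ and $|y_s|\le\phi_s$. The projection $v'$ of $v_t$ onto $\mathcal K'$ satisfies

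$$|v_t-y_s|^2\ge|v'-y_s|^2+(1-\lambda)^2\Delta^2 .$$

By (B.2) and Jensen's inequality,

$$(\eta_T+2\beta)S_t\ge\int_0^t\frac{(1-\lambda)^2\Delta^2}{2(\phi_t+\phi_s)}\,ds\ge\frac{(1-\lambda)^2\Delta^2\,t}{2(\phi_t+S_t/t)}.$$

By (B.1), $\Delta\le C\sqrt{\beta+\eta_T}\,\phi_s$ throughout the block.

We also have $e\cdot\hat v_s\ge1/2$. For the first choice of $q$ this follows from closeness to the cone, and for the second from $\omega_s\le\xi$. Hence the block lies in $\mathcal K(a+C\sqrt{\beta+\eta_T})$.

Repeat the argument on $[2^kT,2^{k+1}T]$ with the successively enlarged cones. Only times before $T$ contribute to the new value of $\beta$. By (B.1), $\beta+\eta$ therefore decreases geometrically in $k$. The enlargements are summable, and the cone parameter stays in $[-\frac12,\frac12]$. ∎

Apply Lemma 4 with the first choice of $q$, $a=0$ and $T=\tau_*t_0$. Choose $\tau_*$ large, then $\xi'$ small, then $\alpha_0$ large. By B.1 we have $T<t^*$ and $\beta\le\xi'$. The lemma gives $\omega_t<\xi$ up to and including $t^*$. Therefore $t^*=\infty$.

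### B.3 Convergence

Fix $N$ and an outcome in $\mathcal E$. In this subsection constants may depend on both. It suffices to show that $w_t=\ell\cdot v_t/e\cdot v_t$ converges for each unit vector $\ell\perp e$.

Suppose that $a=\liminf w_t<\limsup w_t$. Let $n$ be the unit vector along $\ell-ae$. For the second choice of $q$ we have $\operatorname{dist}(v_s,\mathcal K(a))=(n\cdot v_s)_+$. By Lemma 4 there must be a $\beta>0$ such that

$$\int_0^T(n\cdot v_s)_+\,ds\ge\beta S_T\qquad\text{for all large }T, \tag{B.3}$$

since otherwise $\limsup w_t\le a$.

*A limiting path.* Choose $T_j\to\infty$ with $w_{T_j}\to a$, and put $u^j_t=v_{tT_j}/\phi_{T_j}$ for $0<t\le1$. By (B.1), for large $j$, $|u_t^j|$ is bounded above and below on compact subsets of $(0,1]$, and $\int_0^\kappa|u^j_t|\,dt\le C\kappa^c$ for each fixed $\kappa$.

Along a subsequence, the measures $dt\,\delta_{u^j_t}$ converge weakly, together with their first moments. The rescaled functions $F_t$ converge locally uniformly in $(t,u)$ to functions $F^\infty_t$. By (B.2), any limit point of $u^j_{t_j}$ with $t_j\to t>0$ minimises $F_t^\infty$. In particular, this holds for every point $(t,u)$ in the support of the limiting measure.

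For no $t>0$ can the limiting targets before time $t$ lie on one line. If they did, the earlier minimisers would lie on it too. The line would then contain both $u$ and $\lambda u$ for some $u\ne0$, so it would pass through the origin. By (B.3), its slope $a'=\ell\cdot u/e\cdot u$ would exceed $a$. Lemma 4, applied with $-\ell$ and $-a'$ at the times $tT_j$, would give $\liminf w_s\ge a'$, which is false.

Hence every $F_t^\infty$ is strictly convex. So $u^j_t$ converges to a continuous path $u_t$, and $u_t$ is the unique minimiser of $\int_0^t|u-\lambda u_s|\,ds$. Put $\Sigma_t=\int_0^t|u_s|\,ds$. The path satisfies

$$|u_1|=1,\qquad n\cdot u_1=0,\qquad n\cdot u_t\ge0,\qquad\int_0^tn\cdot u_s\,ds\ge\beta\Sigma_t .$$

It also inherits (B.1). Finally, (9) gives $\Sigma_t\ge2\lambda\Sigma_{t/2}$, so

$$|u_t|\le Ct^{-\nu}. \tag{B.4}$$

*The path cannot move far outwards.* After visiting a point $u$, the path stays in the open ball of radius $|u|/\lambda$. To see this, let $t$ be the first exit time. Every target $y$ added since the visit has $|y|\le|u|$. All directions are within $\xi$ of $e$, so

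$$|u-y|\le|u|-|y|+2\xi|u|<|u|/\lambda-|y|\le|u_t-y| .$$

This would give $F^\infty_t(u)<F^\infty_t(u_t)$, which is impossible.

*The path must rest at a sequence of points.* Suppose $u_t=u$ and $n\cdot u=0$. Define

$$f(t)=\int_0^t\frac{u-\lambda u_s}{|u-\lambda u_s|}\,\mathbf 1\{\lambda u_s\ne u\}\,ds .$$

Let $\mathfrak m$ and $\mathfrak m'$ be the amounts of time spent at $u$ and at $u/\lambda$, respectively, up to time $t$. The optimality condition for a geometric median is $|f(t)|\le\mathfrak m'$.

By (B.1), there is a fixed $\kappa>0$ with $\int_{\kappa t}^tn\cdot u_s\,ds\ge\beta\Sigma_t/2$. On $[\kappa t,t]$ we have $|u-\lambda u_s|\le C\Sigma_t/t$. Hence

$$-n\cdot f(t)\ge ct\ge c\,\mathfrak m' .$$

It follows that $\mathfrak m'>0$ and, since $n\perp u$, that $|\hat u\cdot f(t)|\le\sqrt{1-c^2}\,\mathfrak m'$.

At any earlier visit $t'$ to $u$ we also have $|f(t')|\le\mathfrak m'$. Between $t'$ and $t$ the integrand of $f$ has a nonnegative component along $\hat u$, by the previous step. It equals $\hat u$ while the path is at $u$. Letting $t'$ decrease to the infimum of the visiting times, we obtain

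$$\mathfrak m\le\big(1+\sqrt{1-c^2}\big)\,\mathfrak m'=(2-c')\,\mathfrak m',\qquad c'>0 . \tag{B.5}$$

Put $s_0=1$. For $k\ge1$, let $s_k$ be the last visit to $\lambda^{-k}u_1$ before $s_{k-1}$. It exists because $\mathfrak m'>0$ at each step. Let $\mathfrak m_k$ be the time spent at $\lambda^{-k}u_1$ up to $s_k$. By (B.5),

$$s_k\ge\mathfrak m_k\ge(2-c')^{1-k}\,\mathfrak m_1,\qquad\mathfrak m_1>0 .$$

On the other hand, (B.4) gives $\lambda^{-k}\le Cs_k^{-\nu}$, that is, $s_k\le C2^{-k}$. The two bounds are incompatible for large $k$. Thus $w_t$ converges, and Lemma 3 is proved. ∎
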